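# The Price of a Common Basis for Multi-population Functional Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Projection tests for the mean functions of $k$ populations expand every curve in one orthonormal basis, although each population has its own principal components. We ask how much this must cost. The first $p$ scores are compared with each population's first $p$ principal component scores in two respects: the smallest eigenvalue of their covariance matrix, and the largest variance they leave unexplained. For polynomially decaying eigenvalues and arbitrary eigenfunctions, we construct one basis that is within a factor of order $\log\log p$ in both respects, for every population and every $p$. This order cannot be improved, even for a Matérn process and the same process with the average of each curve removed. The upper bound persists when the basis is built from sample eigenfunctions.

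*Keywords:* Conditioning; Gelfand width; Heteroscedasticity; $k$-sample problems; Principal components.

## 1 Introduction

### 1.1 Statement of the problem

Curves from several populations can be compared through their scores only if all the scores refer to the same functions. Xu, Wood and Yang (2025) test equality of $k$ mean functions in this way. They allow the covariance operators to differ, fix one orthonormal basis, and let the number $p$ of scores grow with the total sample size $n$.

Their approach makes two demands on the basis. Their central limit theorem assumes

$$p\max_{1\le j\le k}\ell_j^{-2}=o(\sqrt n),\tag{1}$$

where $\ell_j$ is the smallest eigenvalue of the score covariance matrix in population $j$. The test also has no power against a mean difference that the scores miss.

For one population, functional principal component analysis (FPCA) is optimal on both counts. For several, the demands conflict, because a direction that matters in one population may have almost no variance in another. We ask how closely the following properties can be achieved together.

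- **(i)** One basis serves all $k$ populations.
- **(ii)** It serves every $p$, so that scores are added and never replaced.
- **(iii)** In each population, the smallest eigenvalue is as large as under that population's FPCA.
- **(iv)** In each population, as little is left unexplained as under that population's FPCA.

### 1.2 Approaches to choosing a common basis

Three choices suggest themselves.

- **(a)** A *classical basis*, such as Fourier or Haar, ignores the covariance operators and so carries no general guarantee.
- **(b)** *Pooled FPCA* uses the eigenfunctions of an average of the operators.
- **(c)** *Interleaving* takes the eigenfunctions of the populations in turn and orthonormalises them.

Both (b) and (c) can fail property (iii) by an arbitrarily fast growing factor; see Remark 2.

### 1.3 Literature Review

For a single operator, optimality of the eigenbasis is classical in the theory of widths (Pinkus, 1985; Aflalo et al., 2016). For several populations, Flury (1984), Benko et al. (2009) and Franks and Hoff (2019) model or test shared eigenstructure. Fremdt et al. (2014) compare two means using a growing number of estimated principal components.

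Closer to our question, Tantipongpipat et al. (2019) seek one projection that is good for several groups, and Noethen (2019) seeks one subspace that is quantitatively transversal to many others. Both work in one fixed dimension. We know of no earlier bound for (i)–(iv) together.

Our proofs borrow two ideas. The lower bound uses the logarithmic growth of triangular truncation, detected by Hilbert's inequality as in Kwapień and Pełczyński (1970). The construction uses the Rademacher–Menshov dyadic splitting of partial sums, in the indexing of Fenwick (1994). That splitting also underlies private continual counting (Dwork et al., 2010), and our use of growing blocks adapts Chan et al. (2011).

### 1.4 Our contributions

**(C1) A nearly optimal basis.** Under polynomial eigenvalue decay, one basis achieves (i)–(iv) up to a factor of order $\log\log p$. The operators need not commute, and their decay rates may differ.

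**(C2) A matching lower bound.** The factor $\log\log p$ is unavoidable for two populations. Under geometric decay, a factor of order at least $\log p$ is unavoidable.

**(C3) The source of the loss.** Under polynomial decay, the factor becomes bounded if any one of (ii), (iii) and (iv) is dropped.

**(C4) Estimation.** Sample eigenfunctions give the same guarantee throughout the range of $p$ in which (1) can hold.

### 1.5 Structure of the article

Section 2 states the results and Section 3 constructs the basis. Section 4 states three lemmas and deduces the results from them. Section 5 discusses what remains open. The lemmas are proved in the Supplementary Materials.

## 2 A common basis for k samples

### 2.1 Preliminaries

Let $K_1,\dots,K_k$ be covariance operators of infinite rank on $\mathcal H=L^2[0,1]$, and assume that $K_+=\sum_jK_j$ is injective. Write $\lambda_1(K)\ge\lambda_2(K)\ge\cdots$ for the positive eigenvalues of $K$. For a finite-dimensional subspace $V$, define

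$$\ell(K,V)=\min_{v\in V,\ \|v\|=1}\langle Kv,v\rangle,\qquad r(K,V)=\sup_{\|f\|=1}\ \min_{v\in V}\ \langle K(f-v),f-v\rangle .$$

Thus $\ell$ is the smallest eigenvalue of the covariance matrix of the scores in $V$. The quantity $r$ is the largest variance of a unit linear functional of the curve after linear regression on those scores. Both are non-increasing in $V$.

Let $J$ be the orthogonal projection onto $K^{1/2}V$. Then $r(K,V)=\|(I-J)K^{1/2}\|^2$, and taking adjoints gives

$$r(K,V)=\max\{\|K^{1/2}g\|^2:\ \|g\|\le1,\ K^{1/2}g\perp V\}.\tag{2}$$

If $\dim V=p$, the min–max principle gives

$$\ell(K,V)\le\lambda_p(K),\qquad r(K,V)\ge\lambda_{p+1}(K),\tag{3}$$

with equality in both for the span of the first $p$ eigenfunctions.

For an orthonormal sequence $\{b_l\}$, put $V_p=\operatorname{span}(b_1,\dots,b_p)$ and define its *losses*

$$A_p=\max_j\frac{\lambda_p(K_j)}{\ell(K_j,V_p)},\qquad B_p=\max_j\frac{r(K_j,V_p)}{\lambda_{p+1}(K_j)},\qquad L_p=\max(A_p,B_p).$$

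Each lies in $[1,\infty]$ and depends only on $V_p$.

Both $\ell$ and $r$ bear on power. Let population $j$ have sample size $n_j$, mean function $\mu_j$, mean score vector $\mu_j^{(p)}$ and invertible score covariance matrix $\Sigma_{j,p}$. The noncentrality parameter of Xu et al. (2025), written $v^\top Qv$ there, is

$$\delta=\min_{m\in\mathbb R^p}\sum_{j=1}^kn_j(\mu_j^{(p)}-m)^\top\Sigma_{j,p}^{-1}(\mu_j^{(p)}-m).$$

**Proposition 1.**

(a) *If independent centred errors with covariance $\sigma^2I_p$ are added to the score vectors, the noncentrality is at least $\delta/\{1+\sigma^2/\min_j\ell(K_j,V_p)\}$.*

(b) *If $\Delta=\mu_i-\mu_j=K_+^{1/2}g$ with $i\ne j$ and $\|g\|\le1$, then*

$$\delta\ge\frac{\min(n_i,n_j)}{\lambda_1(K_+)}\Big(\|\Delta\|-\sqrt{r(K_+,V_p)}\Big)_+^2 .$$

*Some function $\Delta$ of this form has $\|\Delta\|^2=r(K_+,V_p)$ and all $p$ scores equal to zero.*

So $\ell$ controls sensitivity to measurement error, in addition to appearing in (1), while $r$ measures the largest smooth difference that the test cannot see.

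### 2.2 Upper and lower bounds

We say that the eigenvalues *decay polynomially* if there are constants $0<\alpha\le\beta$ and $D\ge1$ such that

$$D^{-1}(l/p)^\beta\le\frac{\lambda_p(K_j)}{\lambda_l(K_j)}\le D\,(l/p)^\alpha\qquad(1\le l\le p,\ 1\le j\le k).\tag{4}$$

This includes $\lambda_p(K_j)\asymp p^{-\alpha_j}$ with unequal exponents.

**Theorem 1.** *Under (4), there is an orthonormal basis of $\mathcal H$ such that*

$$L_p\le C\log\log(p+2)\qquad\text{for all }p\ge1,$$

*where $C$ depends only on $k,\alpha,\beta$ and $D$.*

The lower bound needs no decay condition. Let $N(P)$ be the number of dyadic intervals $(2^i,2^{i+1}]$, $i\in\mathbb Z$, that contain at least one of $\lambda_1(K_1),\dots,\lambda_P(K_1)$. Then $N(P)\to\infty$. Consider the statement

$$\max_{p\le P}A_p\cdot\max_{p\le P}B_p\ \ge\ c\,\{\log N(P)\}^2\quad\text{for every orthonormal sequence.}\tag{5}$$

**Theorem 2.** *Let $k=2$, and let $K_1$ be any injective covariance operator.*

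(a) *Let $e$ be a unit vector in the range of $K_1^{1/2}$, let $\Pi$ be the orthogonal projection onto $e^\perp$, and put $K_2=\Pi K_1\Pi$. For some $c>0$, (5) holds for all large $P$.*

(b) *There is an injective $K_2$ that commutes with $K_1$ and has $\lambda_p(K_2)=\lambda_{p+1}(K_1)$ for all $p$, such that (5) holds for infinitely many $P$ with an absolute constant $c>0$.*

Under (4) we have $N(P)\asymp\log P$. For these pairs, every basis therefore has $\limsup_p L_p/\log\log p>0$, and Theorem 1 is sharp. If $\lambda_p(K_1)\asymp\rho^p$ with $0<\rho<1$, then $N(P)\asymp P$ and every basis has $\limsup_pL_p/\log p>0$.

**Remark 1.** Let $K_1$ be a Matérn operator of smoothness $\nu$. The range of $K_1^{1/2}$ is the Sobolev space of order $\nu+1/2$ (see Kanagawa et al., 2018). It contains $e\equiv1$, and $\lambda_p(K_1)\asymp p^{-2\nu-1}$. With this $e$, the operator $K_2$ in (a) is the covariance of $X-\int_0^1X$. For these two populations, the smallest possible value of $\max_{p\le P}L_p$ has exact order $\log\log P$.

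**Remark 2.** In the proof of (b), $K_2$ lowers the variance of the $l_i$th eigenfunction of $K_1$ to $\lambda_{l_{i+1}}(K_1)$, along a sequence $l_i$ that may grow as fast as we please. Pooled FPCA and interleaving both put that eigenfunction in $V_p$ for some $p$ that can be chosen independently of $l_{i+1}$. At that $p$, we have $A_p\ge\lambda_{p+1}(K_1)/\lambda_{l_{i+1}}(K_1)$. Their losses can thus exceed any prescribed function of $p$ infinitely often, even under (4).

The unbounded factor arises only when all the requirements are imposed together.

**Proposition 2.** *Under (4), there exist:*

(a) *an orthonormal basis with $\sup_pB_p<\infty$;*

(b) *an orthonormal sequence, not necessarily complete, with $\sup_pA_p<\infty$;*

(c) *subspaces of geometrically growing dimensions, not necessarily nested, on which both losses are uniformly bounded.*

For the $k$-sample test, Theorem 1 gives the following.

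**Corollary 1.** *Let $\lambda_p(K_j)\asymp p^{-\alpha_j}$, $\alpha^*=\max_j\alpha_j$ and $\alpha_*=\min_j\alpha_j$. One basis satisfies, for all $p\ge3$,*

$$p\max_j\ell(K_j,V_p)^{-2}\le Cp^{1+2\alpha^*}(\log\log p)^2,\qquad r(K_+,V_p)\le Cp^{-\alpha_*}\log\log p.$$

*In every basis, the two left sides are at least constant multiples of $p^{1+2\alpha^*}$ and $p^{-\alpha_*}$.*

### 2.3 Estimated eigenfunctions

The construction, Procedure 1 below, uses only the ordered eigenfunctions and one integer $q$. It can therefore be applied to the sample covariance operators $\hat K_j$, with their eigenfunctions completed to orthonormal bases in any way.

**Corollary 2.** *Assume (4), that the curves in each population are i.i.d. with $\mathbb E\|X\|^4<\infty$, and that $n_j/n\to c_j>0$. Suppose that $p_n\max_j\lambda_{p_n}(K_j)^{-2}=o(\sqrt n)$. Apply Procedure 1, with $q$ fixed, to the sample eigenfunctions. There is a constant $C$ such that, with probability tending to one, the loss for the true operators satisfies $L_p\le C\log\log(p+2)$ for all $p\le p_n$.*

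By (3), the condition on $p_n$ is necessary for (1) in any basis. Building the basis from a held-out fraction of the data keeps it independent of the curves being tested.

## 3 Construction of the basis

A direction $u$ cannot safely be used on its own, since some population may have almost no variance along it. We therefore tie it to one companion direction from each population's leading eigenspace. As $p$ grows, the companions must themselves be resolved and so need replacements. Dyadic splitting limits the number of replacements involved at any one time.

Write $\lg t=\log_2(t+1)$ for $t\ge1$.

**Procedure 1.** Fix an integer $q\ge\max\{2k(k+1),(8D)^{1/\alpha}\}$.

**Step 1.** For $m\ge1$, let $E_{j,m}$ be the span of the first $q^m$ eigenfunctions of $K_j$. Put $\Lambda_{j,m}=\lambda_{q^m}(K_j)$, $S_m=\sum_jE_{j,m}$ and $S_0=\{0\}$. Then

$$q^m\le\dim S_m\le kq^m,\qquad\Lambda_{j,m+1}\le\Lambda_{j,m}/8.\tag{6}$$

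The union of the $S_m$ is dense because $K_+$ is injective.

**Step 2.** For $m=1,2,\dots$, construct an orthonormal basis of $S_m\cap S_{m-1}^\perp$ as follows. Its elements are the *nodes of level $m$*, and $|u|$ denotes the level of a node $u$.

For each node $u$ of level below $m$ and each $j$, choose a unit vector in $E_{j,m}$ orthogonal to $S_{m-1}$ and to the vectors already chosen. This is possible because at most $(k+1)\dim S_{m-1}\le q^m/2$ linear conditions are imposed. Call this vector the *child* $u^j_t$ of $u$, where $t=m-|u|-1\ge0$.

Complete the basis arbitrarily and call the added nodes *roots*. Level $m$ has at least $q^m/2$ roots. Every other node has exactly one parent. The nodes form an orthonormal basis of $\mathcal H$, and we write $v(u)=\langle v,u\rangle$.

**Step 3.** Put $t_0=0$ and $t_a=t_{a-1}+2^{2^a}$, and call $(t_{a-1},t_a]$ *block $a$*. For an integer $t=t_{a-1}+i$ in block $a$, let $t^-$ be $t$ minus the largest power of two dividing $i$. Define

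$$\mathcal D(0)=\emptyset,\qquad\mathcal D(t)=\{t\}\cup\mathcal D(t^-).$$

**Step 4.** Put $R=2\sqrt k$ and $\gamma_u=(\lg|u|)^{-1/2}$. Attach one linear equation to each node. A root $w$ has the equation $v(w)=0$. A child $u^j_t$ has the equation

$$v(u)+R\,v(u^j_0)+\gamma_u\sum_{h\in\mathcal D(t)}v(u^j_h)=0.\tag{7}$$

For $M\ge1$, let $Z_M$ consist of all $v\in\mathcal H$ that satisfy the equations of all nodes of level greater than $M$.

**Step 5.** The spaces $Z_M$ increase with $M$. Choose an orthonormal basis of $Z_1$, extend it to one of $Z_2$, and continue.

## 4 Proofs of Theorems

### 4.1 Main Lemmas

**Lemma 1.** *The sets in Step 3 have the following properties.*

(a) *For $t\ge1$, $\sum_{h\in\mathcal D(t)}1/\lg h\le3$. In particular, $|\mathcal D(t)|\le3\lg t$.*

(b) *For $d\ge1$, at most $3\lg d$ integers $t$ satisfy $t^-<d\le t$.*

(c) *Each $t_a$, $a\ge1$, belongs to $\mathcal D(t)$ for all $t\ge t_a$. Every other positive integer belongs to only finitely many $\mathcal D(t)$.*

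**Lemma 2.** *We have $\dim Z_M=\dim S_M$, and $\bigcup_MZ_M$ is dense in $\mathcal H$. For all $j$ and $M$, with $C$ depending only on $k$,*

$$\ell(K_j,Z_M)\ge\frac{\Lambda_{j,M+1}}{C\lg M},\qquad r(K_j,Z_M)\le C\Lambda_{j,M}\lg M.$$

**Lemma 3.** *Write $\lambda_p=\lambda_p(K_1)$. Suppose that $K_1$ is injective, that $K_2\le\kappa K_1$ with $\kappa\ge1$, and that $\lambda_p(K_2)\ge\lambda_{p+1}$ for all $p$. Let $e$ be a unit vector and $\eta>0$ a number with $\eta\langle f,e\rangle^2\le\langle K_1f,f\rangle$ for all $f$.*

*Suppose an orthonormal sequence has $A_p\le A<\infty$ and $B_p\le B<\infty$ for $p\le P$. Call $p\le P$ admissible if*

$$16A\langle K_2e,e\rangle\le\lambda_{p+1}\le\eta/(4B).$$

*If the values $\lambda_{p+1}$ with $p$ admissible meet $N'\ge1$ dyadic intervals, then $\log N'\le C_0\sqrt{\kappa AB}$, where $C_0$ is absolute.*

*Proof of Theorem 1.* Take the smallest permitted $q$. By Lemma 2, Procedure 1 yields a complete orthonormal basis.

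If $\dim Z_M\le p<\dim Z_{M+1}$, then $Z_M\subset V_p\subset Z_{M+1}$. Hence

$$\ell(K_j,V_p)\ge\frac{\Lambda_{j,M+2}}{C\lg(M+1)},\qquad r(K_j,V_p)\le C\Lambda_{j,M}\lg M.$$

Here $q^M\le p<kq^{M+1}$. By (4), the numbers $\lambda_p(K_j)$, $\lambda_{p+1}(K_j)$, $\Lambda_{j,M}$ and $\Lambda_{j,M+2}$ are within constant factors of each other. Also $\lg(M+1)\le C\log\log(p+2)$, which gives the bound.

For $p<\dim Z_1\le kq$, use $\ell(K_j,V_p)\ge\ell(K_j,Z_1)$ and $r(K_j,V_p)\le\lambda_1(K_j)$. ∎

*Proof of Theorem 2.* Write $\lambda_p=\lambda_p(K_1)$ and $N=N(P)$, and let $A$ and $B$ be the two maxima in (5). We may assume $AB\le(\log N)^2$, so that $\log A$ and $\log B$ are $O(\log\log N)$. It suffices to verify the hypotheses of Lemma 3 with $N'\ge N/2$.

(a) If $e=K_1^{1/2}g$, we may take $\eta=\|g\|^{-2}$. Interlacing gives $\lambda_{p+1}\le\lambda_p(K_2)\le\lambda_p$. Moreover

$$\|K_1^{1/2}\Pi f\|\le\|K_1^{1/2}f\|+\sqrt{\lambda_1}\,|\langle f,e\rangle|,$$

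so we may take $\kappa=(1+\sqrt{\lambda_1/\eta})^2$. Since $K_2e=0$, admissibility excludes only intervals meeting $[\eta/(4B),\lambda_1]$. There are $O(\log\log N)$ of these, so $N'\ge N/2$ for large $P$.

(b) Let $\{\phi_l\}$ be an ordered eigenbasis of $K_1$. Choose $1=l_1<l_2<\cdots$ with $N(l_{i+1})\ge3l_i$. Define

$$K_2\phi_{l_i}=\lambda_{l_{i+1}}\phi_{l_i},\qquad K_2\phi_l=\lambda_l\phi_l\ \text{ for all other }l.$$

Then $K_2$ is injective, $K_2\le K_1$ and $\lambda_p(K_2)=\lambda_{p+1}$.

Take $P=l_{i+1}$, $e=\phi_{l_i}$, $\eta=\lambda_{l_i}$ and $\kappa=1$, so that $\langle K_2e,e\rangle=\lambda_P$. An excluded interval either contains one of $\lambda_1,\dots,\lambda_{l_i}$ or meets $[\eta/(4B),\eta]\cup[\lambda_P,16A\lambda_P]$. There are at most $N/3+O(\log\log N)$ such intervals, so $N'\ge N/2$ for large $i$. ∎

### 4.2 Proofs of the propositions and corollaries

*Proof of Proposition 1.* Part (a) follows from $\Sigma_{j,p}+\sigma^2I_p\le\{1+\sigma^2/\ell(K_j,V_p)\}\Sigma_{j,p}$.

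For (b), let $J$ project onto $K_+^{1/2}V_p$. Keeping only the terms $i$ and $j$ in $\delta$ gives

$$\delta\ge\Delta^{(p)\top}\Big(\frac{\Sigma_{i,p}}{n_i}+\frac{\Sigma_{j,p}}{n_j}\Big)^{-1}\Delta^{(p)}\ge\min(n_i,n_j)\max_{0\ne v\in V_p}\frac{\langle\Delta,v\rangle^2}{\langle K_+v,v\rangle}=\min(n_i,n_j)\|Jg\|^2 .$$

Splitting $g=Jg+(I-J)g$ gives $\|\Delta\|\le\sqrt{\lambda_1(K_+)}\,\|Jg\|+\sqrt{r(K_+,V_p)}$, and the inequality follows. The last assertion is (2). ∎

*Proof of Proposition 2.* (a) Under interleaving, $V_p$ contains the first $\lfloor p/k\rfloor$ eigenfunctions of every $K_j$. Now apply (4).

(b) Define an operator $U$ by $Uw=-R^{-1}\sum_jw^j_0$ for each node $w$. Then $2U$ is an isometry. Put

$$\hat w=(I-U)^{-1}w=w+Uw+U^2w+\cdots.\tag{8}$$

For distinct roots, the vectors $\hat w$ involve disjoint sets of nodes, and each has squared norm $4/3$. Normalise them and list them by level.

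Let $v=\sum c_w\hat w$, summed over roots of level at most $M$. Then $v(w^j_0)=-c_w/R$ and $w^j_0\in E_{j,M+1}$. Hence $\langle K_jv,v\rangle\ge3\Lambda_{j,M+1}\|v\|^2/(16k)$. There are at least $q^M/2$ such roots, so (4) bounds $A_p$.

(c) Let $W_M$ be spanned by the orthogonal vectors $u+\sum_ju^j_{M-|u|}$, $|u|\le M$. Its dimension is $\dim S_M$. Since $u^j_{M-|u|}\in E_{j,M+1}$, we have $\ell(K_j,W_M)\ge\Lambda_{j,M+1}/(k+1)$.

Given a unit vector $f$, choose $v\in W_M$ with $f-v\perp S_M$. Then $\|f-v\|\le1+\sqrt k$, so $r(K_j,W_M)\le(1+\sqrt k)^2\Lambda_{j,M}$. Now apply (4) and (6). ∎

*Proof of Corollary 1.* Weyl's inequalities give $\max_j\lambda_p(K_j)\le\lambda_p(K_+)\le\sum_j\lambda_{\lceil p/k\rceil}(K_j)$, so $\lambda_p(K_+)\asymp p^{-\alpha_*}$. Apply Theorem 1 to $K_1,\dots,K_k,K_+$. The lower bounds follow from (3). ∎

*Proof of Corollary 2.* Let $\tilde K_j$ have the ordered sample eigenfunctions and the true eigenvalues. These operators satisfy (4), so the proof of Theorem 1 applies to them and the computed basis. By Weyl's inequality and the fourth moment assumption (Hsing and Eubank, 2015, Chapter 8),

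$$\tau:=\max_j\|\tilde K_j-K_j\|\le2\max_j\|\hat K_j-K_j\|=O_{\mathbb P}(n^{-1/2}).$$

Put $\tilde\ell=\ell(\tilde K_j,V_p)$. The best approximation $v\in V_p$ to a unit vector in the $\tilde K_j$ norm has $\langle\tilde K_jv,v\rangle\le\lambda_1(K_j)$, so $\|v\|^2\le\lambda_1(K_j)/\tilde\ell$. Therefore

$$\ell(K_j,V_p)\ge\tilde\ell-\tau,\qquad r(K_j,V_p)\le r(\tilde K_j,V_p)+4\tau\lambda_1(K_j)/\tilde\ell.$$

Since $\tilde\ell\ge\lambda_p(K_j)/(Cp)$, both $\tau/\tilde\ell$ and $\tau/\{\tilde\ell\,\lambda_{p+1}(K_j)\}$ are $O\{\tau p_n\lambda_{p_n}(K_j)^{-2}\}$, uniformly in $p\le p_n$. This tends to zero in probability. ∎

## 5 Discussion

Under polynomial eigenvalue decay, the worst-case price of a common basis has exact order $\log\log p$. This supports the decision of Xu et al. (2025) to use one basis for all populations, provided that it is adapted to all the covariance operators. Our results make no claim that condition (1) is necessary for their limit theorem.

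The constants have not been optimised, and we have not studied the basis numerically. Two theoretical questions remain open. For eigenvalues that decay faster than any power, we have only the lower bound. Also, (5) constrains the product of the two losses, and Theorem 1 attains it with the losses balanced. We have not proved that every other division of the product is attainable.

## 6 Supplementary Materials

### 6.1 Proofs of Main Lemmas

*Proof of Lemma 1.* Let $t=t_{a-1}+i$ lie in block $a$. Passing from $t$ to $t^-$ deletes the lowest nonzero binary digit of $i$. In particular, $t_a^-=t_{a-1}$. So $\mathcal D(t)$ consists of $t_1,\dots,t_{a-1}$ and at most $2^a$ points of block $a$. This proves (c).

Every $h$ in block $a$ has $\lg h\ge2^{a-1}$, and $\lg t_a\ge2^a$. The sum in (a) is therefore at most $2+\sum_{a\ge1}2^{-a}=3$.

The intervals $(t^-,t]$ are distinct dyadic subintervals of their blocks. A point $d$ of block $a$ lies in at most $2^a+1\le3\lg d$ of them, which proves (b). ∎

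*Proof of Lemma 2.* Constants here depend only on $k$. Fix $M$. Call a node *early* if its level is at most $M$, and *late* otherwise.

The equation of a node $w$ involves $v(w)$ with a nonzero coefficient, and otherwise only coordinates of lower level. Any choice of early coordinates therefore extends uniquely to a family $\{v(w)\}$ satisfying all late equations. We first describe this family, without assuming that it is square summable.

**Late coordinates.** Late roots have coordinate zero. If $|w|\ge M$, all children of $w$ are late, and (7) gives

$$v(w^i_0)=-v(w)/R,\qquad v(w^i_t)=0\quad(t\ge1).\tag{9}$$

The squared coordinates of the children of such a node thus sum to $v(w)^2/4$.

Now let $d=M-|u|\ge1$ and fix a population $i$. The late children $u^i_t$ are those with $t\ge d$. Put $s_t=\sum_{h\in\mathcal D(t)}v(u^i_h)$, so that $v(u^i_t)=s_t-s_{t^-}$ for $t\ge1$. By (7),

$$s_t=-\{v(u)+Rv(u^i_0)\}/\gamma_u\qquad\text{for all }t\ge d.$$

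Hence $v(u^i_t)=0$ if $t^-\ge d$. Call $u^i_t$ *active* if $t^-<d\le t$. For an active node,

$$|v(u^i_t)|\le\gamma_u^{-1}\{|v(u)|+R|v(u^i_0)|\}+\sum_{h\in\mathcal D(t^-)}|v(u^i_h)|,\tag{10}$$

and every node on the right is early. By Lemma 1(b), each pair $(u,i)$ has at most $3\lg d$ active nodes.

All other nonzero late coordinates arise by repeated use of (9), starting from an active node or a node of level $M$. Therefore

$$\sum_wv(w)^2\le\frac43\Big\{\sum_{w\text{ early}}v(w)^2+\sum_{w\text{ active}}v(w)^2\Big\}.\tag{11}$$

The right side is a finite sum, so the family defines an element of $\mathcal H$. This proves $\dim Z_M=\dim S_M$.

**The smallest eigenvalue.** Fix $j$ and $v\in Z_M$. For an early node $u$, put $d_u=M-|u|$ and

$$g_u^2=\sum_{t=0}^{d_u}4^{d_u-t}\,v(u^j_t)^2 .$$

The children with superscript $j$ and level $m$ are orthonormal in $E_{j,m}$. Their squared coordinates thus sum to at most $\langle K_jv,v\rangle/\Lambda_{j,m}$. For such a child, $d_u-t=M+1-m$. By (6),

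$$\sum_{u\text{ early}}g_u^2\le\sum_{m=2}^{M+1}4^{M+1-m}\frac{\langle K_jv,v\rangle}{\Lambda_{j,m}}\le\frac{2\langle K_jv,v\rangle}{\Lambda_{j,M+1}}.\tag{12}$$

The node $u^j_{d_u}$ has level $M+1$, so its equation holds. Since $|v(u^j_t)|\le2^{t-d_u}g_u$ for $t\le d_u$, that equation gives

$$|v(u)|\le(R\,2^{-d_u}+2\gamma_u)\,g_u\qquad\text{for every early }u.\tag{13}$$

We insert (13) into (10), with $d=d_u$. A node $w=u^i_h$ with $0\le h<d$ has $d_w=d-1-h$ and $\gamma_w\le\gamma_u$. The first term of (10) is therefore at most

$$C(2^{-d}\gamma_u^{-1}+1)(g_u+g_{u^i_0}).$$

For $h\ge1$ we also have $\gamma_w^2\le1/\lg h$. Lemma 1(a) then gives

$$\sum_{h\in\mathcal D(t^-)}\big(R\,2^{-(d-1-h)}+2\gamma_{u^i_h}\big)^2\le C .$$

Apply Cauchy–Schwarz to the second term of (10), and use $\gamma_u^{-2}\le\lg M$. Every active node then satisfies

$$v(u^i_t)^2\le C(4^{-d}\lg M+1)\Big(g_u^2+\sum_{h=0}^{d-1}g_{u^i_h}^2\Big).$$

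There are at most $3\lg d$ active nodes for $(u,i)$, and $(4^{-d}\lg M+1)\lg d\le2\lg M$. Sum over $(u,i)$, recalling that each node has at most one parent. With (11), (13) and (12), this gives

$$\|v\|^2\le C\lg M\sum_{u\text{ early}}g_u^2\le C\lg M\,\frac{\langle K_jv,v\rangle}{\Lambda_{j,M+1}} .$$

**The unexplained variance.** Let $\|f\|=1$, and let $v\in Z_M$ have the same early coordinates as $f$. By (10), Lemma 1(a) and Cauchy–Schwarz, every active node satisfies

$$v(u^i_t)^2\le C\lg M\Big(f(u)^2+\sum_{h=0}^{d-1}f(u^i_h)^2\Big).$$

Each pair $(u,i)$ has only one child at any given level. So the active nodes of one level contribute at most $C\lg M$ in total.

Let $v_m$ be the part of $v$ at level $m$. By (9),

$$\|v_m\|^2\le C\lg M+\tfrac14\|v_{m-1}\|^2\qquad(m>M).$$

Since $\|v_M\|\le1$, it follows that $\|v_m\|^2\le C\lg M$ for all $m>M$.

The vector $f-v$ has only late coordinates, and level $m$ is orthogonal to $E_{j,m-1}$. Using (6),

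$$\|K_j^{1/2}(f-v)\|\le\sum_{m>M}\Lambda_{j,m-1}^{1/2}(1+\|v_m\|)\le C(\Lambda_{j,M}\lg M)^{1/2}.$$

**Density.** Put $Z=\bigcup_MZ_M$, and define $\hat w$ by (8) for every node $w$. The operator $(I-U)^{-1}$ is bounded and invertible. Hence the $\hat w$ span a dense subspace, and they tend weakly to zero along any sequence of distinct nodes. It suffices to show that each $\hat w$ lies in the closure of $Z$.

The vector $\hat w$ is supported on $w$ and its descendants, and it satisfies (9) at each of these nodes. If $w$ is a root, $\hat w$ violates only the equation of $w$, so $\hat w\in Z$.

If $w=u^i_h$, then $\hat w$ can violate only the equations of the nodes $u^i_t$, $t\ge0$. The left side of (7) equals $R$ when $h=0$, and equals $\gamma_u\mathbf 1\{h\in\mathcal D(t)\}$ when $h\ge1$. By Lemma 1(c), $\hat w\in Z$ unless $h\in\{0,t_1,t_2,\dots\}$.

In those remaining cases, put $c=R/\gamma_u$ if $h=0$ and $c=1$ otherwise. For each $a\ge1$, the vector $\hat w-c\,\widehat{u^i_{t_a}}$ violates only finitely many equations, so it lies in $Z$. These vectors converge weakly to $\hat w$ as $a\to\infty$. A closed subspace is weakly closed, so $\hat w$ lies in the closure of $Z$. ∎

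*Proof of Lemma 3.* Put $G=2\sqrt{\kappa AB}\ge2$. For admissible $p$, let $x_p$ minimise $\|K_1^{1/2}(e-x)\|$ over $x\in V_p$, and let $\epsilon_p$ be the minimum. Then

$$\epsilon_p^2\le r(K_1,V_p)\le B\lambda_{p+1}\le\eta/4 .$$

Hence $|\langle e-x_p,e\rangle|\le1/2$, and so $\|x_p\|\ge1/2$.

Next, $A_p\le A$ and $K_2\le\kappa K_1$ give

$$\sqrt{\lambda_{p+1}/A}\,\|x_p\|\le\|K_2^{1/2}x_p\|\le\|K_2^{1/2}e\|+\sqrt\kappa\,\epsilon_p .$$

By admissibility, $\|K_2^{1/2}e\|\le\frac14\sqrt{\lambda_{p+1}/A}$, which is at most half the left side. Therefore

$$\|x_p\|\le2\epsilon_p\sqrt{\kappa A/\lambda_{p+1}},\qquad\frac{B\lambda_{p+1}}{4G^2}\le\epsilon_p^2\le B\lambda_{p+1}.\tag{14}$$

Define $y_p=K_1(e-x_p)/\epsilon_p^2$. The normal equations give $y_p\perp V_p$ and $\langle e,y_p\rangle=1$, so $\|y_p\|\ge1$. Also $y_p=K_1^{1/2}g$ with $\|g\|=1/\epsilon_p$, so (2) gives $\|y_p\|\le\sqrt{B\lambda_{p+1}}/\epsilon_p$. With (14), this yields

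$$\|x_p\|\,\|y_p\|\le G,\qquad\tfrac12\le\|x_p\|\le G.\tag{15}$$

We now use the nesting of the spaces. Let $p$ and $p'$ be admissible. If $p\le p'$, then $x_p\in V_{p'}$, so $\langle x_p,y_{p'}\rangle=0$. If $p>p'$, then $x_p-x_{p'}\in V_p$, so

$$\langle x_p,y_{p'}\rangle=1-\frac{\langle K_1(e-x_p),e-x_{p'}\rangle}{\epsilon_{p'}^2}=1-\frac{\epsilon_p^2}{\epsilon_{p'}^2}.\tag{16}$$

Choose one admissible index for each of the $N'$ dyadic intervals, and list these in increasing order. Keep the first and every $h$th thereafter, where $h=\lceil\log_2(8G^2)\rceil+1$. By (14), $\epsilon_p^2$ at least halves from each kept index to the next.

By (15) and the pigeonhole principle, among the kept indices there are $m\ge N'/(C\log^2G)$ whose norms $\|x_p\|$ lie within a factor of two of each other, with $C$ absolute. Relabel them $1,\dots,m$ in increasing order. By (15) and (16),

$$\|x_s\|\,\|y_t\|\le2G\ \text{ for all }s,t,\qquad\langle x_s,y_t\rangle=0\ \ (s\le t),\qquad\langle x_s,y_t\rangle\ge\tfrac12\ \ (s>t).$$

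Hilbert's inequality states that the matrix with entries $1/(s-t)$ off the diagonal and zeros on it has operator norm at most $\pi$ (Hardy et al., 1952). Applying it coordinatewise in $\mathcal H$, followed by Cauchy–Schwarz, gives

$$\frac m2(\log m-1)\le\frac12\sum_{s>t}\frac1{s-t}\le\sum_{s\ne t}\frac{\langle x_s,y_t\rangle}{s-t}\le\pi\Big(\sum_s\|x_s\|^2\Big)^{1/2}\Big(\sum_t\|y_t\|^2\Big)^{1/2}\le2\pi mG .$$

Thus $\log m\le4\pi G+1$. Since $G\ge2$, it follows that

$$\log N'\le4\pi G+1+\log(C\log^2G)\le C_0\sqrt{\kappa AB}$$

for an absolute constant $C_0$. ∎
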